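\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{microtype}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}

\title{Subspace Votes That Match the Most Resistant Classifier\\
  When an Adversary Corrupts Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study classification when an adversary can overwrite any $l$ of
  the $n$ features of a test instance.  Voting over small subsets of
  the features resists this adversary when the features are redundant.
  We prove a converse.  Suppose the instance distribution is within a
  factor $e^D$ of being dominated by $e^D$ product distributions, and
  let the labels be arbitrary.  Then the best possible classifier is
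  matched, up to small losses in error and budget, by one fixed
  majority vote whose hypotheses each read
  $(n/l)\cdot\mathrm{poly}(D,\log n)$ features.  The factor $n/l$ is
  necessary for $l\geq n^{2/3}$.  Hypotheses with $o(n)$ features
  suffice once $l$ exceeds $D$ by a polylogarithmic factor, and can
  fail when $l=D$.  We also show that resistance to $l$ corruptions
  forces the features to split into about $l^2/(nD)$ disjoint groups
  that are each accurate alone, and that this number is tight.  Adding
  the scores of the groups gives a classifier with a nearly optimal
  data dependent bound.
\end{abstract}

\section{Introduction} \label{intro}

In this paper, we ask how much is lost by using subspace methods
against an adversary that can corrupt $l$ of the $n$ features of every
test instance.  A subspace method takes a vote among hypotheses that
each read $k$ features~\cite{Ho98}.  Mesterharm, Izmailov, Alexander,
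and Tsang~\cite{MIAT19} showed how to keep most of these hypotheses
free of corruption when $k$ is of order $n/l$, and they bounded the
resulting error using uncorrupted test data.  Their bound is useful
when the features are redundant enough for small hypotheses to be
accurate.  They also suggested that redundancy may be behind any
resistance to this adversary, which would tie the performance of
subspace methods to that of all other classifiers.

Such a converse cannot hold without a condition.  Label the words of a
good error correcting code at random.  A decoder resists many
corruptions, yet no vote of small hypotheses predicts the label.  The
features in this example share a great deal of hidden information.  We
measure that information by a number $D$, defined in
Section~\ref{problem}.  Roughly, $D$ is how much one must be told about
an instance before its features look independent.  A mixture of $M$
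product distributions has $D\leq\ln M$, however strongly its features
are correlated.  We assume nothing about the target function.

Our main result, Theorem~\ref{main}, is that $D$ is the only
obstruction.  For a fixed alphabet and fixed $\gamma,\epsilon>0$, take
any classifier and consider its error against $l$ corruptions.  There
is a majority vote whose error against $(1-\gamma)l$ corruptions is at
most $\epsilon$ larger and whose hypotheses each read
\[
  k=\frac nl\cdot\mathrm{poly}(D,\log n)
\]
features.  The vote is deterministic and the adversary may know it.
For $l\leq\sqrt{nD}$, the bound improves to $Dn/l$ times logarithmic
factors.  We complement this with two lower bounds.  For
$l\geq n^{2/3}$, there is a problem with $D\leq\ln n$ on which every
resistant vote needs $k=\Omega(n/l)$.  For $D=l$, a vote can need
$k=\Omega(n)$ even on uncorrupted data.  Thus, up to logarithmic
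factors, $l=D$ is the threshold beyond which small subspaces can always
compete with the best classifier.

Our second result, Theorem~\ref{split}, concerns redundancy in the
literal sense.  Split the features at random into $h$ groups.  After a
loss of about $\sqrt{hnD}$, the resistance of the best classifier
divides evenly among the groups.  Every group is therefore accurate
alone as long as $h$ is below roughly $l^2/(nD)$, and we show that this
is tight.  If each group reports a bounded sensitivity score instead of
a label, the sum of the scores can be certified on uncorrupted test
data for all but about $\sqrt{hnD}$ of the $l$ corruptions.  A nearest
neighbor rule learns such scores.

The two results serve different purposes.  Theorem~\ref{split} comes
with a certificate and an algorithm, but it needs $l$ to exceed
$\sqrt{nD}$.  Theorem~\ref{main} applies to every budget, but it is an
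existence result.  Its vote can contain a very large number of
hypotheses, and its resistance does not follow from counting the
corrupt ones.

There is now a substantial literature on certified subspace votes,
including randomized ablation~\cite{LF20,JWCLG22} and feature partition
aggregation~\cite{HL23}.  The tightness results there concern the
certificate of a given vote.  They do not compare the vote with other
classifiers.  Such a comparison has been conjectured for the different
problem of poisoned training data~\cite{WLF22}.  Delgosha, Hassani, and
Pedarsani~\cite{DHP21,DHP22} give asymptotically optimal classifiers
against our adversary when the features are noisy copies of the label
and are independent given the label.  Pal, Vidal, and
Sulam~\cite{PVS24} prove that resistance forces a class to occupy a
small volume.  To our knowledge, no earlier result derives a subspace
vote from an arbitrary resistant classifier.  Our parameter $D$ is in
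the spirit of Austin's decompositions into near-product
measures~\cite{Austin18}.  Our constructions also use several ideas
from the study of low degree polynomials, which we credit where they
appear.

\section{Adversarial Problem and Product Covers} \label{problem}

Instances lie in $\Sigma^n$, where $n\geq2$ and $\Sigma$ has $q\geq2$
symbols, and labels lie in $\{-1,1\}$.  Let $P$ be the distribution of
a labeled instance $(x,y)$ and let $\mu$ be the distribution of $x$.
We write $d$ for Hamming distance and $x_S$ for the features of $x$ in
a set $S$.  A function is {\em $a$-Lipschitz} if changing one feature
changes it by at most $a$.  A real function $V$ predicts with its sign,
and its error against $r$ corruptions is
\[
  \err_r(V)=P\{(x,y): yV(x')\leq0\mbox{ for some $x'$ with }
  d(x,x')\leq r\}.
\]
For an integer $1\leq l\leq n$, let $\opt(l)$ be the minimum of
$\err_l$ over all functions.

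We say that $V$ has {\em degree} at most $k$ if it is a sum of
functions that each read at most $k$ features.  The margin of a
majority vote of $k$ feature hypotheses has degree at most $k$.
Conversely, any function of $k$ features is a nonnegative combination
of $\pm1$ valued functions of those features.  By rounding the weights
to rationals and repeating hypotheses, we can turn a degree $k$ function
$V$ into an ordinary majority vote that has the sign of $V$ wherever
$V\neq0$.  We therefore work with degree.  The degree of a product is at
most the sum of the degrees.

A {\em $(D,\delta)$-cover} of $\mu$ is a list of $M\leq e^D$ product
distributions $\nu_1,\ldots,\nu_M$ such that, with probability at least
$1-\delta$ under $\mu$,
\[
  \mu(x)\leq e^D\max_z\nu_z(x).
\]
We call such an $x$ {\em covered} and let $z(x)$ be an index that
attains the maximum.  For any nonnegative functions $f_1,\ldots,f_M$,
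\begin{equation} \label{transfer}
  \sum_{x\ \mathrm{covered}}\mu(x)f_{z(x)}(x)
  \leq e^{2D}\max_z\E_{\nu_z}f_z .
\end{equation}
A mixture of $M$ product distributions has a $(\ln M,0)$-cover.  So
does the same mixture conditioned on any event of probability at least
$1/M$.  The next lemma shows that what matters in general is the
information in a hidden variable, rather than its number of values.

\begin{lemma} \label{latent}
  Let $X$ have distribution $\mu$ and let $Z$ be any finite random
  variable.  Let $\mu_z$ be the distribution of $X$ given $Z=z$ and let
  $\nu_z$ be the product of its marginals.  Put
  $B=I(Z;X)+\E\,\mathrm{KL}(\mu_Z\|\nu_Z)$.  For every
  $\delta\in(0,1)$, $\mu$ has an $(8(B+4)/\delta,\delta)$-cover.
\end{lemma}

\begin{proof}
  Let $W_0=\ln(\mu_Z(X)/\mu(X))$ and $W_1=\ln(\mu_Z(X)/\nu_Z(X))$.
  Both satisfy $\E e^{-W}\leq1$, so $\E(|W_0|+|W_1|)\leq B+4$.  Put
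  $t=4(B+4)/\delta$ and call $(z,x)$ good if $|W_0|+|W_1|\leq t$.  A
  good pair has $\mu(x)\leq e^t\nu_z(x)$ and
  $\Pr(z)\geq e^{-t}\Pr(z\mid x)$.  By two uses of Markov's inequality,
  all $x$ outside a set of mass $\delta/2$ have
  $\Pr(\mbox{good}\mid x)\geq1/2$.  For such an $x$, an independent
  copy of $Z$ is good with probability at least $e^{-t}/2$.  A list of
  $\lfloor e^{2t}\rfloor$ independent copies has no good entry with
  probability at most $\exp(-e^t/4)\leq\delta/2$.  Hence some list is a
  $(2t,\delta)$-cover.
\end{proof}

Until Section~\ref{difficult}, we fix a $(D,\delta)$-cover and a number
$\epsilon\in(0,1/2]$.  Define
\[
  L=3D+6\ln(nq/\epsilon),\qquad\mbox{so that}\qquad
  e^{3D-L}=(\epsilon/nq)^6 .
\]
The letters $C$ and $c$ denote sufficiently large and sufficiently
small positive absolute constants.

Let $g$ be a $\pm1$ valued classifier that attains $\opt(l)$.  Define
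$F(x)$ to be $g(x)\,(d(x,\{g\neq g(x)\})-1/2)$, clipped to $[-l,l]$.
Neighbors with different predictions have values $1/2$ and $-1/2$, so
$F$ is $1$-Lipschitz.  If $g$ resists $l$ corruptions on $(x,y)$, the
distance in the definition is at least $l+1$.  Therefore
\begin{equation} \label{score}
  P\{yF(x)=l\}\geq1-\opt(l).
\end{equation}
This is all that we use about the best classifier.

To tell the members of the cover apart, we use the Scheff\'e sets from
density estimation~\cite{DL01}.  For indexes $z,w$ and a feature $i$,
let $A=\{a:\nu_{w,i}(a)>\nu_{z,i}(a)\}$ and
$t_i^{zw}(a)=\mathbf{1}(a\in A)-\nu_{z,i}(A)$.  This function is
$1$-Lipschitz and bounded by $1$.  Its mean under $\nu_{z,i}$ is $0$.
Its mean under $\nu_{w,i}$ is the total variation distance
$\tau_i^{zw}$ between the two marginals.  Coupling the features one at
a time shows that any $1$-Lipschitz function $f$ of the features in a
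set $R$ has
\begin{equation} \label{couple}
  |\E_{\nu_z}f-\E_{\nu_w}f|\leq\sum_{i\in R}\tau_i^{zw}.
\end{equation}

Besides Hoeffding's inequality, we need two standard tail bounds.  A
$1$-Lipschitz function $f$ of $m$ independent variables has
$\E e^{\lambda(f-\E f)}\leq e^{\lambda^2m/8}$, and so
$\Pr(|f-\E f|>t)\leq2e^{-2t^2/m}$~\cite{McD89}.  A sum of independent
indicators with mean at most $a$ exceeds $3a$ with probability at most
$e^{-a}$.

\section{Redundancy and Data Dependent Bounds} \label{redundancy}

In this section, we show that the score $F$ can be recovered from a
random fraction $p$ of the features.  Each of these features stands in
for $1/p$ of the original ones, so the natural sensitivity to hope for
is $1/p$.  The next lemma achieves this with no constant factor lost.

\begin{lemma} \label{subspace}
  Let $0<p<1$, $\kappa=(1-p)/p$, and
  $\Delta\geq\max\{4\sqrt{\kappa nL},\,4L/p\}$.  There are
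  $(1/p)$-Lipschitz functions $F_S:\Sigma^S\to[-l,l]$, one for each set
  $S$ of features, with the following property.  If $S$ contains each
  feature independently with probability $p$, then
  \[
    \sum_{x\ \mathrm{covered}}\mu(x)
    \Pr_S\big(|F_S(x_S)-F(x)|>\Delta\big)\leq4(\epsilon/nq)^6 .
  \]
\end{lemma}

\begin{proof}
  Let $\phi_z(x_S)$ be the mean of $F$ when the features outside $S$
  are drawn from $\nu_z$.  Define
  \[
    F_S(x_S)=\min_z\Big\{\phi_z(x_S)
    +\kappa\max_u\sum_{i\in S}t_i^{zu}(x_i)\Big\}.
  \]
  Its Lipschitz constant is at most $1+\kappa=1/p$.  Clipping it to
  $[-l,l]$ increases neither this constant nor its distance from $F$,
  so we analyze it before clipping.

  Fix $w$, draw $X$ from $\nu_w$, and let $s_i=\mathbf{1}(i\in S)$.
  Choosing $z=w$ in the minimum gives
  \[
    F_S(X_S)-\phi_w(X_S)\leq\max_u\sum_i\kappa s_it_i^{wu}(X_i).
  \]
  Choosing $u=w$ in the maximum and using (\ref{couple}) gives
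  \[
    F_S(X_S)-\phi_w(X_S)\geq
    \min_z\sum_i\big(\kappa s_it_i^{zw}(X_i)-(1-s_i)\tau_i^{zw}\big).
  \]
  In each of these $2M$ sums the terms are independent.  They have mean
  zero, since $\kappa p=1-p$.  They are bounded by $1/p$, and their
  second moments are at most $\kappa^2p+1-p=\kappa$.  As
  $e^v\leq1+v+v^2$ for $|v|\leq1$, each sum $Y$ satisfies
  \begin{equation} \label{mgf}
    \E e^{\lambda Y}\leq e^{\lambda^2\kappa n}
    \qquad\mbox{for }|\lambda|\leq p.
  \end{equation}
  The variable $Y=F(X)-\phi_w(X_S)$ also satisfies (\ref{mgf}).  To see
  this, condition on $S$ and $X_S$ and apply McDiarmid's bound, which
  gives
  $\E e^{\lambda Y}\leq(p+(1-p)e^{\lambda^2/8})^n
  \leq e^{(1-p)n\lambda^2}$.

  Take $|\lambda|=\min\{p,\Delta/(4\kappa n)\}$.  Each of the events
  $Y>\Delta/2$ and $Y<-\Delta/2$ then has probability at most
  \[
    \exp\big(-\min\{p\Delta/4,\ \Delta^2/(16\kappa n)\}\big)\leq e^{-L}.
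  \]
  Hence $|F_S(X_S)-F(X)|>\Delta$ has probability at most
  $(2M+2)e^{-L}\leq4e^{D-L}$.  Now apply (\ref{transfer}).
\end{proof}

We apply the lemma to a random version of the fixed feature split
of~\cite{MIAT19}.

\begin{theorem} \label{split}
  Let $h\geq2$ and suppose that $\Delta=4\sqrt{hnL}$ is less than $l$.
  Assign each feature independently and uniformly to one of the groups
  $S_1,\ldots,S_h$.  With probability at least $1-\epsilon$, there are
  $1$-Lipschitz functions $g_1,\ldots,g_h$ such that
  \[
    P\Big\{y\,g_j(x_{S_j})\geq\frac{l-\Delta}{h}\mbox{ for every }j\Big\}
    \geq1-\opt(l)-\delta-\epsilon .
  \]
\end{theorem}

\begin{proof}
  Since $\Delta<n$, we have $16hL<n$ and so $\Delta\geq4hL$.  Thus
  Lemma~\ref{subspace} applies to each group with $p=1/h$.  The covered
  instances on which some $F_{S_j}$ differs from $F$ by more than
  $\Delta$ have expected mass at most
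  $4h(\epsilon/nq)^6\leq\epsilon^2$.  With probability at least
  $1-\epsilon$, their mass is at most $\epsilon$.  Take $g_j=F_{S_j}/h$
  and use (\ref{score}).
\end{proof}

The theorem allows any $h<l^2/(16nL)$.  On the stated event, the
hypotheses $\mathrm{sign}(g_j)$ are all correct, so their majority vote
tolerates any number of corruptions below $h/2$.  We can do much better
by adding the scores.  The groups are disjoint, so
$V(x)=\sum_jg_j(x_{S_j})$ is $1$-Lipschitz, and for every $r<l-\Delta$,
\begin{equation} \label{certificate}
  \err_r(V)\leq P\{yV(x)\leq r\}\leq\opt(l)+\delta+\epsilon .
\end{equation}
The middle term can be estimated from uncorrupted test data, as
in~\cite{MIAT19}.  It is a data dependent bound that comes within
$\Delta$ corruptions of what any classifier can achieve.

The scores can be learned without knowing the cover.  We apply the
pruned nearest neighbor method of~\cite{GKK14,YRWC20} to all the groups
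at once.  Let $\rho=(l-\Delta)/h$.  Join two training instances by an
edge if they have opposite labels and are at distance less than $2\rho$
on some group.  Delete a minimum vertex cover of this bipartite graph.
Let $A_j$ be the projection onto $S_j$ of the positive instances that
remain.  Set $\hat g_j(u)=\max\{-\rho,\ \rho-d(u,A_j)\}$ and
$\hat V=\sum_j\hat g_j$.

\begin{corollary} \label{learn}
  In the setting of Theorem~\ref{split}, draw
  $m\geq C(hq^{3n/h}+\ln(1/\epsilon))/\epsilon^2$ training instances.
  With probability at least $1-3\epsilon$, the function $\hat V$
  satisfies (\ref{certificate}) with $3\epsilon$ in place of $\epsilon$.
\end{corollary}

\begin{proof}
  Except with probability $he^{-n/h}\leq ne^{-16L}<\epsilon$, every
  group has at most $3n/h$ features.  There are then at most
  $2^{hq^{3n/h}}$ choices of $(A_1,\ldots,A_h)$.  Each defines the event
  that $y\hat g_j(x_{S_j})\geq\rho$ for all $j$.  Except with
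  probability $\epsilon$, all these events, and the event of
  Theorem~\ref{split}, have training frequencies within $\epsilon$ of
  their probabilities.  No edge joins two instances in the event of
  Theorem~\ref{split}, because each $g_j$ is $1$-Lipschitz.  So the
  fraction deleted is at most $\opt(l)+\delta+2\epsilon$.  Every
  remaining instance has $y\hat g_j(x_{S_j})=\rho$ for all $j$, which
  proves the claim.
\end{proof}

For example, suppose we are willing to give up $\alpha n$ of the
budget.  Then we can take $n/h=O(L/\alpha^2)$.  For fixed $q$ and
$\alpha$, the sample size and running time are polynomial in $n$, $e^D$,
and $1/\epsilon$.

\section{Majority Vote Construction} \label{votes}

The hypotheses in the previous section need at least about $Ln^2/l^2$
features, which says nothing for $l\leq\sqrt{nL}$.  A vote can be
accurate even when none of its members is.  In this section, we use that
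freedom to reach the scale $n/l$.

\begin{theorem} \label{main}
  Let $0<\gamma<1$.  For each of the following values of $k$, there is
  a majority vote $V$ of hypotheses that read at most $k$ features such
  that $\err_{(1-\gamma)l}(V)\leq\opt(l)+\delta+\epsilon$:
  \[
    \mathrm{(a)}\quad k=C\ln(nq)\Big(l+\frac{nL}{\gamma^2l}\Big),
    \qquad\qquad
    \mathrm{(b)}\quad k=C\Big(\frac L\gamma\Big)^{14}\,\frac nl .
  \]
\end{theorem}

\subsection{Few Corrupt Features} \label{few}

The plan for part (a) is to smooth $F$ and then approximate it by a low
degree function under each member of the cover.  An approximation built
for one member can be enormous on instances from another.  We therefore
need to select among the approximations exactly, at low degree, and in a
way the adversary cannot disrupt.  The next lemma makes this possible.
It adapts the repeated sampling idea of Alman and Williams~\cite{AW15}
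to weighted sums and to corrupted inputs; see also~\cite{Sri13}.

\begin{lemma} \label{exact}
  Let $\sigma(x)=\sum_i\sigma_i(x_i)$, where each $\sigma_i$ takes
  integer values in $[0,(nq)^2]$.  There is a set $A$ with
  $\mu(A)\geq1-16nqe^{-L}$ such that, for every
  $f:\mathbb{Z}\to\mathbb{R}$, some function of degree
  $O(\ln(nq)(l+\sqrt{nL}))$ equals $f(\sigma(x'))$ at every $x'$ within
  distance $l$ of $A$.
\end{lemma}

\begin{proof}
  Let $b=\lceil\log_2(nq)\rceil$.  Independently for each feature $i$
  and symbol $a$, start with $v=\sigma_i(a)$ and perform the following
  step for $j=0,\ldots,3b$.  Let the digit $e_j(i,a)$ be $0$ if $v$ is
  even and a uniform sign if $v$ is odd, and replace $v$ by
  $(v-e_j(i,a))/2$.  After $2b$ steps, $v$ is $0$ or $1$.  Each later
  step fixes $0$ and sends $1$ to $0$ with probability $1/2$.  So, with
  probability at least $1-nq2^{-b-1}\geq1/2$, all $nq$ values end at
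  $0$.  In that case,
  \[
    \sigma(x)=\sum_{j=0}^{3b}2^jE_j(x),
    \qquad\mbox{where } E_j(x)=\sum_ie_j(i,x_i).
  \]

  For fixed $x$ and $j$, $E_j(x)$ is a sum of $n$ independent mean zero
  variables in $[-1,1]$.  It exceeds $\sqrt{2nL}$ in absolute value with
  probability at most $2e^{-L}$.  Let $A$ be the set of $x$ for which
  this happens for no $j$.  Conditioned on all values ending at $0$, the
  expected mass outside $A$ is at most $4(3b+1)e^{-L}\leq16nqe^{-L}$.
  Fix such an outcome that meets this bound.

  Within distance $l$ of $A$, each $E_j$ is an integer of absolute value
  at most $w=\lfloor\sqrt{2nL}\rfloor+2l$.  By interpolation, every
  function on the grid $\{-w,\ldots,w\}^{3b+1}$ is a polynomial of total
  degree at most $2w(3b+1)$.  Substitute the functions $E_j$, which have
  degree one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
  If $\gamma l<12L$, then $k\geq n$ and we use the optimal classifier
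  itself.  Otherwise, put $\Delta=\gamma l/2\geq6L$,
  $\kappa=\Delta^2/(16nL)$, and $p=1/(1+\kappa)$.  Since
  $4L/p=4L+\Delta^2/(4n)\leq\Delta$, Lemma~\ref{subspace} applies.

  {\em Smoothing.}  Let $G(x)=\E_SF_S(x_S)$.  A feature belongs to $S$
  with probability $p$, so $G$ is $1$-Lipschitz.  If the probability in
  Lemma~\ref{subspace} is at most $1/(2l)$ for an instance $x$, then
  \begin{equation} \label{close}
    |G(x)-F(x)|\leq\Delta+1 .
  \end{equation}
  The covered instances that violate (\ref{close}) therefore have mass
  at most $8l(\epsilon/nq)^6\leq\epsilon/3$.

  {\em Approximation.}  Let $\pi_z$ be the product distribution with
  marginals $\pi_{z,i}(a)=(1-1/n)\nu_{z,i}(a)+1/(nq)$.  Then
  $\pi_z\geq\nu_z/4$, and changing one feature changes $\pi_z(x)$ by a
  factor of at most $nq$.  Put
  \[
    k_0=\big\lceil(1+1/\kappa)(2l\ln(nq)+L)\big\rceil .
  \]
  As $\ln(1/p)\geq\kappa/(1+\kappa)$, we have
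  $p^{k_0}\leq(nq)^{-2l}e^{-L}$.  Let $G_z$ be the orthogonal projection
  of $G$, in $L^2(\pi_z)$, onto the functions of degree at most $k_0$.
  Write $H=G-G_z$.  By the orthogonal decomposition of functions on a
  product space~\cite[Section~8.3]{OD14}, $H=\sum_{|R|>k_0}H_R$ with
  orthogonal terms, and $\E[H\mid x_S]=\sum_{R\subseteq S}H_R$.  Hence
  \[
    \|H\|^2=\langle G,H\rangle
    =\E_S\big\langle F_S,\E[H\mid x_S]\big\rangle
    \leq l\Big(\sum_Rp^{|R|}\|H_R\|^2\Big)^{1/2}
    \leq l\,p^{k_0/2}\|H\| .
  \]
  The set $B_z=\{x:|G(x)-G_z(x)|>1\}$ thus has
  $\pi_z(B_z)\leq l^2p^{k_0}$.

  Call $x$ {\em exposed} if there are $z$ and $x'\in B_z$ with
  \begin{equation} \label{exposed}
    d(x,x')\leq l\qquad\mbox{and}\qquad
    \mu(x)\leq11e^D(nq)^l\pi_z(x').
  \end{equation}
  At most $(nq)^l$ instances lie within distance $l$ of a given $x'$.
  Summing over $z$ and $x'$, the exposed instances have mass at most
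  \[
    11Me^D(nq)^{2l}\,l^2p^{k_0}\leq11l^2e^{2D-L}\leq\epsilon/3 .
  \]

  {\em Selection.}  Define the rounded negative log likelihoods
  \[
    \sigma_z(x)=\sum_i\big\lfloor n\ln(1/\pi_{z,i}(x_i))\big\rfloor ,
  \]
  and let $K=1+M\max_{z,x}|G_z(x)|$.  Apply Lemma~\ref{exact} to each
  $\sigma_z$ with $f(s)=K^{-s}$.  This gives sets $A_z$ and functions
  $W_z$.  The mass outside $\bigcap_zA_z$ is at most
  $16nqe^{D-L}\leq\epsilon/3$.  Our vote is
  \[
    V=\sum_zW_zG_z .
  \]
  Its degree is $k_0+O(\ln(nq)(l+\sqrt{nL}))$.  This is at most $k$,
  because $L\leq l$, $1/\kappa=64nL/(\gamma l)^2$, and
  $\sqrt{nL}\leq l+nL/l$.

  Suppose $x$ is covered, is not exposed, lies in every $A_z$, and
  satisfies (\ref{close}) and $yF(x)=l$.  This has probability at least
  $1-\opt(l)-\delta-\epsilon$.  Let $d(x,x')\leq(1-\gamma)l$.  Then
  \[
    yG(x')\geq l-(\Delta+1)-(1-\gamma)l=\Delta-1\geq2 .
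  \]
  Let $s=\min_z\sigma_z(x')$ and let $z$ be any index that attains it.
  Rounding changes each sum by at most $n$, so $\pi_w(x')\leq e\pi_z(x')$
  for every $w$.  With $w=z(x)$, we get
  \[
    \mu(x)\leq4e^D\pi_w(x)\leq4e^D(nq)^l\pi_w(x')
    \leq11e^D(nq)^l\pi_z(x').
  \]
  So (\ref{exposed}) holds.  Since $x$ is not exposed, $x'\notin B_z$,
  and therefore $yG_z(x')\geq1$.  Every index that does not attain the
  minimum has $0<W_z(x')\leq K^{-s-1}$.  We conclude that
  $yV(x')\geq K^{-s}-(K-1)K^{-s-1}>0$.
\end{proof}

\subsection{Many Corrupt Features} \label{many}

The term $l$ in part (a) becomes too expensive when $l$ is much larger
than $\sqrt n$.  In that range, $F$ is nearly constant under each member
of the cover, so it is enough to test which members are consistent with
the instance.  We combine the tests by random
isolation~\cite{VV86,Tarui93}.  To make one random choice succeed
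against every attack, we use Maurey's sampling
argument~\cite{Pisier81}, which shows that the attacks have few
essentially different effects on the tests.

We also need a standard polynomial.  For $0<a,\xi<1/2$, there is a
polynomial of degree $O(\ln(1/\xi)/a)$ that maps $[-1,1]$ into $[0,1]$,
is at most $\xi$ on $[-1,-a]$, and is at least $1-\xi$ on $[a,1]$.  It
comes from Jackson's theorem followed by majority amplification, as
in~\cite{DGJSV10}.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
  Let $\eta=\gamma l/(16L)$.  If $\eta<\sqrt{nL}$, then
  $l\leq256L^3n/(\gamma^2l)$ and the claim follows from part (a).  So
  assume that $\eta\geq\sqrt{nL}$.

  {\em Tests.}  Let $T^{zu}(x)=\sum_it_i^{zu}(x_i)$.  Call $x$
  {\em $w$-typical} if $F(x)$ and all $M^2$ values $T^{zu}(x)$ are within
  $\eta$ of their means under $\nu_w$.  By McDiarmid's bound and
  (\ref{transfer}), the covered instances that are not $z(x)$-typical
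  have mass at most $4e^{4D-2L}\leq\epsilon$.  Let $U_w$ be the set of
  points within distance $(1-\gamma)l$ of a $w$-typical point.  For each
  label $y$, let $Z_y=\{w:y\,\E_{\nu_w}F\geq l-\eta\}$.  By
  (\ref{score}), with probability at least $1-\opt(l)-\delta-\epsilon$,
  the instance $x$ is $w$-typical for some $w\in Z_y$.

  For each $y$ and $z\in Z_y$, we will construct a function $W_z$ with
  \begin{equation} \label{goal}
    W_z\geq\frac34\ \mbox{ on }U_z,\qquad
    |W_z|\leq\frac1{4M}\ \mbox{ on }U=\bigcup_{w\in Z_{-y}}U_w .
  \end{equation}
  Then $V=\sum_{z\in Z_1}W_z^2-\sum_{z\in Z_{-1}}W_z^2$ has
  $yV\geq9/16-1/(16M)>0$ on $U_w$ for every $w\in Z_y$, which gives the
  error bound.

  Fix $y$ and $z\in Z_y$.  If $U$ is empty, take $W_z=1$.  Otherwise,
  note that on $U_z$ every test $T^{zu}$ is at most
  $\eta+(1-\gamma)l\leq l$.  For $w\in Z_{-y}$, (\ref{couple}) gives
  $\E_{\nu_w}T^{zw}=\sum_i\tau_i^{zw}\geq2l-2\eta$.  So on $U_w$,
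  \begin{equation} \label{violated}
    T^{zw}\geq2l-3\eta-(1-\gamma)l=l+(16L-3)\eta .
  \end{equation}

  {\em Patterns.}  Write $T(x)=(T^{zu}(x))_{u\leq M}$.  Let $x'\in U$
  arise from a $w$-typical $x$ by changing a set $B$ of at most $l$
  features.  Then $T(x')-T(x)$ is a sum of $|B|$ vectors in $[-1,1]^M$,
  each determined by a triple $(i,x_i,x'_i)$.  If $B$ is not empty,
  sample $s=\lceil2(l/\eta)^2\ln(4M)\rceil$ of these vectors with
  replacement and multiply their average by $|B|$.  By Hoeffding's
  inequality, with probability at least $1/2$ the result is within
  $\eta$ of the sum in every coordinate.  Adding $\E_{\nu_w}T$ gives a
  vector within $2\eta$ of $T(x')$ in every coordinate.  Choose one such
  vector for each $x'\in U$ and call it the {\em pattern} of $x'$.  The
  number $N$ of patterns is at most $M(l+1)(nq^2)^s$, so
  $\ln N=O(L^4/\gamma^2)$.

  {\em Isolation.}  Let $J=\lfloor L\rfloor$, so that $2^J>M$, and let
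  $\theta_j=l+6j\eta$.  For $0\leq j<J$ and
  $I\subseteq\{1,\ldots,M\}$, say that $(j,I)$ {\em isolates} a pattern
  $v$ if exactly one $u\in I$ has $v_u>\theta_j$, and this $u$ has
  $v_u>\theta_{j+1}$.  Fix $v$ and let $m_j$ count the coordinates with
  $v_u>\theta_j$.  By (\ref{violated}), $m_J\geq1$.  Since $m_0<2^J$,
  some $j<J$ has $m_j\leq2m_{j+1}$.  For this $j$, there is an integer
  $1\leq i\leq J+1$ with $1/4<2^{-i}m_j\leq1/2$.  If $I$ contains each
  index independently with probability $2^{-i}$, then $(j,I)$ isolates
  $v$ with probability
  \[
    m_{j+1}2^{-i}(1-2^{-i})^{m_j-1}\geq\frac18\cdot\frac12 .
  \]
  For each of the $J(J+1)$ choices of $j$ and $i$, draw
  $\lfloor16\ln N\rfloor+1$ independent sets $I$.  By the union bound,
  there is a list of $Q=O(L^6/\gamma^2)$ pairs $(j,I)$ such that every
  pattern is isolated by one of them.

  {\em The polynomial.}  Let $\xi=1/(4QM^{Q+1})$.  Rescaling the standard
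  polynomial gives polynomials $\psi_j:[-n,n]\to[0,1]$ of degree
  $O((n/\eta)\ln(1/\xi))$ that are at most $\xi$ up to $\theta_j+2\eta$
  and at least $1-\xi$ from $\theta_j+4\eta$ on.  Define
  \[
    W_z(x)=\prod_{(j,I)}\Big(1-\sum_{u\in I}\psi_j(T^{zu}(x))\Big),
  \]
  with the product taken over the list.  On $U_z$, every factor lies in
  $[1-M\xi,1]$, so $W_z\geq1-QM\xi\geq3/4$.  At $x'\in U$, a pair that
  isolates the pattern of $x'$ contributes a factor of absolute value at
  most $M\xi$.  Every other factor has absolute value at most $M$.  So
  $|W_z(x')|\leq M^Q\xi\leq1/(4M)$, which proves (\ref{goal}).  Finally,
  $\ln(1/\xi)=O(QL)$, so $V$ has degree
  $O(Q^2Ln/\eta)=O(L^{14}\gamma^{-5}n/l)$.
\end{proof}

We have not tried to optimize the exponent in part (b).  When $D$ is
large, the other two constructions give the following.

\begin{corollary} \label{threshold}
  Fix $\gamma$.  If $L\ln^2(nq)=o(l)$, then the guarantee of
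  Theorem~\ref{main} holds with $k=o(n)$.
\end{corollary}

\begin{proof}
  If $l\leq n/\ln^2(nq)$, use part (a).  Otherwise,
  $h=\lfloor\gamma^2l^2/(17nL)\rfloor$ tends to infinity and
  $4\sqrt{hnL}<\gamma l$.  As in Corollary~\ref{learn}, some split
  satisfies Theorem~\ref{split} and has groups of size at most $3n/h$.
  The function $V$ in (\ref{certificate}) then has degree $o(n)$.
\end{proof}

\section{Difficult Distributions} \label{difficult}

In this section, we give three problems with binary features that show
the limits of these results.  The first shows that the factor $n/l$ in
Theorem~\ref{main} is needed, whatever subsets and weights the vote
uses.  The proof combines the symmetrization of Minsky and
Papert~\cite{MP69} with concentration of measure.

\begin{theorem} \label{lower-vote}
  Let $n^{2/3}\leq l\leq cn$.  There is a problem with a
  $(\ln n,0)$-cover and $\opt(l)\leq2e^{-2l^2/n}$ on which every $V$ with
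  $\err_{l/2}(V)\leq1/8$ has degree at least $cn/l$.
\end{theorem}

\begin{proof}
  Let $N=\lfloor n/(8l)\rfloor$ and $\theta_j=1/4+4jl/n$.  Choose $j$
  uniformly from $\{0,\ldots,N-1\}$.  Set $y=(-1)^j$ and draw $x$ from
  the distribution $\nu_j$ of $n$ independent bits with mean $\theta_j$.
  Rounding the number of ones to the nearest $\theta_jn$ resists $l$
  corruptions whenever the uncorrupted count is less than $l$ from its
  mean.  This gives the bound on $\opt(l)$.

  Suppose $V$ has degree $k<cn/l$ and $\err_{l/2}(V)\leq1/8$.  For all
  but at most $N/4$ values of $j$, the function $f=(-1)^jV$ is positive
  within distance $l/2$ of a set $A$ with $\nu_j(A)\geq1/2$.  A product
  distribution satisfies $\nu(A)\,\nu\{d(x,A)\geq t\}\leq
  e^{-t^2/n}$~\cite[Proposition~2.1.1]{Tal95}, so
  $\nu_j\{f\leq0\}\leq2e^{-l^2/(4n)}$.  On the other hand, a degree $k$
  function of independent bits with means in $[1/4,3/4]$ has
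  $\Pr(f\leq\E f)\geq e^{-Ck}$~\cite[Theorem~10.23]{OD14}.  Since
  $l^2/n\geq n/l\geq1/c$, we have $e^{-Ck}>2e^{-l^2/(4n)}$ for small $c$.
  Therefore $(-1)^j\E_{\nu_j}V>0$ for these $j$.

  The mean of $V$ under independent bits with mean $\theta$ is a
  polynomial in $\theta$ of degree at most $k$.  We have shown that it
  changes sign between at least $N/2-1$ consecutive pairs
  $\theta_j,\theta_{j+1}$.  So $k\geq N/2-1$, which is a contradiction
  for small $c$.
\end{proof}

The second problem shows that the dependence on $D$ cannot be removed.
Here the vote fails even when the adversary does nothing.

\begin{theorem} \label{lower-cover}
  Let $C\ln n\leq D\leq l\leq c\sqrt{nD}$.  There is a problem with a
  $(D,0)$-cover and $\opt(l)=0$ with the following property.  If
  $1\leq k\leq n$ and $k\ln(en/k)\leq cnD^2/l^2$, then every $V$ of
  degree at most $k$ has $\err_0(V)\geq0.4$.
\end{theorem}

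\begin{proof}
  Let $t=nD/(64l)$ and $R=\lfloor n/2-t\rfloor-2l$.  The assumptions give
  $t\leq n/64$ and $l\leq c^2n$, so $R\geq n/2-t-3l\geq n/4$.  Under the
  uniform distribution, let $\alpha$ be the measure of a sphere of radius
  $R$ and let $v$ be the measure of a ball of radius $R+2l$.  Then
  $v\leq\min\{1/2,e^{-2t^2/n}\}$.  From $R$ on, the ratio of consecutive
  binomial coefficients is at most $(n-R)/R\leq1+8(t+3l)/n$, so
  \[
    v\leq n\alpha\exp(16l(t+3l)/n)\leq n\alpha e^{D/2}.
  \]

  Draw $N=\lfloor1/(2v)\rfloor\geq1/(4v)$ independent uniform centers.
  The {\em cell} of a center consists of the points at distance exactly
  $R$ from it and more than $R+2l$ from all the other centers.  The
  expected measure of the union of the cells is at least
  $N\alpha/2\geq e^{-D/2}/(8n)\geq e^{-D}$.  Fix centers for which the
  union has measure at least $N\alpha/2$, and let $\mu$ be uniform on it.
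  The uniform distribution alone is a $(D,0)$-cover, and each cell has
  mass at most $2/N$ under $\mu$.  Different cells are more than $2l$
  apart, so any labeling of the cells has $\opt(l)=0$.

  Label the cells independently at random.  By Hoeffding's inequality, a
  fixed classifier has error below $0.4$ with probability at most
  $e^{-N/100}$.  Take the largest $k$ allowed in the statement.  The
  functions of degree at most $k$ form a space of dimension at most
  $(en/k)^k$.  By Sauer's lemma, they define at most $\exp(n(en/k)^k)$
  sets $\{V>0\}$.  We have $\ln(4N)\geq nD^2/(2048l^2)$ and
  $\ln(400n)\leq6k\ln(en/k)$.  So $n(en/k)^k<N/100$ for small $c$, and
  the union bound gives a labeling that defeats every such $V$.
\end{proof}

With $D=l$, this theorem gives $k=\Omega(n)$.  The condition in
Corollary~\ref{threshold} is therefore tight up to logarithmic factors.

The last problem shows that the number of groups in Theorem~\ref{split}
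is tight.  It is a noisy form of secret sharing with a linear
code~\cite{Massey93}.

\begin{theorem} \label{lower-single}
  Let $D\geq C$ be an integer and let $\sqrt{nD}\leq l\leq cn$.  There is
  a problem with a $(D,0)$-cover and $\opt(l)\leq e^{-D}$ on which every
  hypothesis that reads at most $cDn^2/l^2$ features has error at least
  $1/2-e^{-cD}$ on uncorrupted instances.
\end{theorem}

\begin{proof}
  For some constant $a>0$, a random binary linear code of length $D+1$
  and rate about $1/2$ has, with positive probability, distance and dual
  distance at least $aD+2$.  Fix such a code, write it with $\pm1$
  symbols, and let $(y,s_1,\ldots,s_D)$ be a uniform codeword.  Any set
  of at most $aD$ of the $s_j$ is independent of the uniform label $y$.
  Two codewords differ in at least $aD$ of the $s_j$.  Form $D$ blocks of
  $\lfloor n/D\rfloor$ features and make the remaining features constant.
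  Given the codeword, let the features in the blocks be independent
  signs, with mean $\beta s_j$ in block $j$, where $\beta=10l/(an)$.
  This is a mixture of at most $2^D$ product distributions.

  Predict with the codeword that is most correlated with the instance.
  For a competing codeword, add up $x_is_j$ over the features $i$ of the
  blocks $j$ where it differs from the true one.  This sum has mean at
  least $\beta an/2=5l$, and $l$ corruptions change it by at most $2l$.
  Hoeffding's inequality and the union bound give
  $\opt(l)\leq2^De^{-9l^2/(2n)}\leq e^{-D}$.

  Now let a hypothesis read $k_j$ features of block $j$ and $k$ features
  in total.  The two possible distributions of these $k_j$ features have
  Hellinger affinity $(1-\beta^2)^{k_j/2}$, so their total variation
  distance $\tau_j$ is at most $\beta\sqrt{k_j}$.  We can therefore
  generate the features by looking at $s_j$ only with probability
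  $\tau_j$, independently of the codeword and of the other blocks.  The
  expected number of $s_j$ that we look at is at most
  $\beta\sqrt{Dk}\leq aD/3$.  Except with probability $e^{-aD/3}$, we
  look at no more than $aD$ of them, and then the prediction is
  independent of $y$.
\end{proof}

Any split into $h\geq l^2/(cnD)$ groups has a group to which this
theorem applies.  Theorem~\ref{split} allows $h<l^2/(16nL)$, so the two
agree up to a constant factor when $D\geq\ln(n/\epsilon)$.  For
polylogarithmic $D$ and $l\geq n^{2/3}$, we also see exactly what voting
contributes.  In the worst case, and up to logarithmic factors, a single
accurate hypothesis needs $(n/l)^2$ features, while the members of a
resistant vote need $n/l$.

\section{Future Work}

Two quantitative gaps remain.  We have shown that the factor $n/l$ is
necessary only for $l\geq n^{2/3}$.  For small budgets, our bounds place
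$k/n$ between $(D/l)^2$ and $D/l$, up to logarithmic factors.  We also do
not know whether the dependence on $D$ in Theorem~\ref{main}(b) can be
made linear.

The more practical question is whether votes as good as those in
Theorem~\ref{main} can be found and certified efficiently.
Corollary~\ref{learn} does this with larger hypotheses when the budget
is large.  It suggests training each member of a feature split to have a
large Hamming margin and then adding the margins.  We have not tested
this on data.

\section{Conclusion}

This paper gives a converse to the analysis of subspace methods under
feature corruption.  When the hidden information shared by the features
is small compared with the adversary's budget, every resistant
classifier can be replaced by a majority vote over small subspaces.
When that information is polylogarithmic, hypotheses with about $n/l$
features suffice.  When it reaches the budget, a vote can need a
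constant fraction of the features.  For large budgets, resistance also
forces the features to be redundant in the literal sense, and we have
determined how many accurate disjoint groups it guarantees.

\end{document}
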